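# The Worst-Case Price of Stability for Nearly Orthogonal Atomic Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of atomic features predicts that sparse dictionaries keep many of their features as they grow. For orthonormal atoms with uncorrelated zero-mean coefficients, this is a theorem. We determine how much of it survives, in the worst case, when the atoms are only nearly orthogonal. Consider a sequence of dictionaries in which the $m$-th attains the optimal loss for size $m$, up to arbitrarily small additive error, and passes a fraction $s$ of its features to all later dictionaries. For every distribution with finite second moment, it suffices to oversize the dictionaries by a factor of $1/(1-s)$ when $s\le 1/2$ and $4s$ when $s\ge 1/2$. We prove that no smaller factor suffices for all atomic data, when features are matched at any cosine threshold above $1/\sqrt2$. This holds for every sparsity and arbitrarily small coherence, with independently sampled atoms and i.i.d. Gaussian coefficients, in dimension logarithmic in the number of atoms. The construction also gives any number of doubling sizes at which optimal dictionaries share almost none of their features, at any fixed positive threshold.

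## 1. Introduction

Sparse autoencoders (SAEs) describe language model representations using a learned dictionary of features. The size of that dictionary is chosen by the practitioner. If the features reflect the model, one would hope that they do not depend much on this choice.

Peng, Kleinberg, and Garg (2026a) derive this hope from a theory in which representations are sparse combinations of *atoms*. They prove that, for orthonormal atoms with pairwise independent zero-mean coefficients and suitable regularity, an optimal undersized dictionary consists of the most frequent atoms. This leads to their *stability principle*: many features of a dictionary reappear in every larger one. They find support for it in trained SAEs, and their simulations suggest that it extends to atoms in superposition.

The strongest extension we know is in their later paper (Peng et al., 2026b). It allows superposition and guarantees recovery of each atom whose prevalence exceeds a constant times the total prevalence beyond rank $m$. These atoms may be a vanishing fraction of the dictionary, and the authors ask for stronger versions. In the other direction, features are known to vary across seeds (Paulo and Belrose, 2025), to split or be absorbed under hierarchy (Chanin et al., 2024; Dorrell, 2026), and to mix when the sparsity is set too low (Chanin and Garriga-Alonso, 2025).

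Here we remove those causes of instability. Optimization is global, atoms are sampled independently, the sparsity is correct, and the atoms are as close to pairwise orthogonal as we like. We show that **the stability guaranteed under these conditions is exactly what is available for arbitrary data**, in the following sense.

### 1.1. Measuring the Price of Stability

Stability can always be bought with size, since a dictionary can carry old features alongside the ones it needs. We ask how much oversizing is required to keep a fraction $s$ of the features while matching the optimal loss. In the orthonormal model the factor is 1. For nearly orthogonal atoms, and matching thresholds above $1/\sqrt2$, the worst-case factor is

$$c^*(s)=\inf_{q>1}\frac{q^2}{q-s}=\begin{cases}1/(1-s),& 0\le s\le 1/2,\\ 4s,& 1/2\le s\le 1.\end{cases}$$

**Upper bound.** The factor $c^*(s)$ suffices with no atomic assumption (Theorem 2.1). For $s\le1/2$, it is achieved by padding with useless features.

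**Lower bound.** Every smaller factor fails on some atomic model of arbitrarily small coherence (Theorem 2.2).

**No oversizing.** Optimal dictionaries at sizes $2m,4m,\dots,2^nm$ can be almost pairwise disjoint, with almost none of their features close to an atom (Theorem 2.3).

### 1.2. Overview of the Construction

Imagine that each rare atom represents a person. It has a small component for the person's century and a slightly larger one for their profession. Common atoms use all but one slot of the sparse code, so only one of these *facets* can be reported. A small dictionary can afford all the centuries. A larger one can afford all the professions, and then has no use for the centuries. We use many facets of increasing size and strength.

This product structure comes from Chrobak, Kenyon, Noga, and Young (2008). They showed, through online bidding, that fully nested solutions to the medians problem require oversizing by exactly 4. We extend their bidding argument to partial retention, which gives the curve $c^*(s)$.

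Our main work is geometric. Their facilities come from a prescribed list and serve a customer one at a time. Our features are arbitrary vectors, used $k$ at a time, and nearly parallel features can cancel to produce new directions. We must show that every good dictionary nevertheless contains close copies of almost a whole facet.

### 1.3. Discussion

**Implications for the atomic theory.** Sparsity, independence, and small coherence do not imply that a constant fraction of features is stable. A proof of that prediction needs a further assumption, for example on the spectrum of the atoms (Proposition 2.4) or on their prevalences. The stability observed in real SAEs therefore reveals something beyond those three properties.

**Implications for nested SAEs.** Matryoshka SAEs enforce nested dictionaries during training (Bussmann et al., 2025). With an optimal encoder, a fourfold increase in size always pays for nesting, and no smaller factor always does.

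## 2. Deriving the Price of Stability

**Formalizing stability.** Fix a sparsity $k$. A dictionary is a finite list of unit vectors in $\mathbb R^d$, called features. Its loss is

$$\mathcal L(B)=\mathbb E\Big[\min_{\|z\|_0\le k}\|x-Bz\|^2\Big],\qquad \mathrm{OPT}_m=\inf_{|B|\le m}\mathcal L(B).$$

A feature $b$ *appears* in $B$ at threshold $\tau\in(0,1]$ if $|\langle b,b'\rangle|\ge\tau$ for some $b'\in B$. A sequence $B_1,B_2,\dots$ is

- *$s$-stable* if, for every $m$, at least $s|B_m|$ features of $B_m$ appear in all $B_{m'}$ with $m'>m$;
- *$(c,\xi)$-efficient* if, for every $m$, $|B_m|\le\lceil cm\rceil$ and $\mathcal L(B_m)\le \mathrm{OPT}_m+\xi$.

**Formalizing atomic data.** An *independent atomic model* has unit atoms $a_1,\dots,a_M\in\mathbb R^d$ with positive sampling weights. The support $S$ consists of $k$ independent draws, conditioned to be distinct, and $x=\sum_{j\in S}z_ja_j$. The coefficients are i.i.d. and independent of $S$. Their law is *admissible* if it has finite second moment and no point masses.

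The prevalence of atom $j$ is $p_j=\Pr(j\in S)$, and the coherence is $\max_{i\ne j}|\langle a_i,a_j\rangle|$. With $N(0,1)$ coefficients and distinct prevalences, such a model meets every hypothesis of the recovery theorem of Peng et al. (2026a) except that the atoms form an orthonormal basis.

### 2.1. Matching Upper and Lower Bounds

**Theorem 2.1** (Stability without atoms). *For every distribution with finite second moment, every $k\ge1$, every $s\in[0,1]$, and every $\xi>0$, there is a $(c^*(s),\xi)$-efficient sequence that is $s$-stable at threshold 1.*

**Theorem 2.2** (Nearly orthogonal atoms guarantee no more). *Fix $k\ge1$, an admissible law, $\varepsilon>0$, $\tau>1/\sqrt2$, $s\in(0,1]$, and $1\le c<c^*(s)$. There are $\xi>0$ and independent atomic models with $M$ arbitrarily large, $d=O(\log M)$, distinct prevalences, and coherence at most $\varepsilon$, in which no $(c,\xi)$-efficient sequence is $s$-stable at threshold $\tau$.*

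The lower bound applies even when the whole sequence is designed jointly with knowledge of the atoms. Without oversizing, the failure is nearly complete at every threshold.

**Theorem 2.3** (Almost disjoint optimal dictionaries). *Fix $k,n\ge1$, an admissible law, and $\varepsilon,\tau,\gamma\in(0,1)$. There are $\xi>0$ and independent atomic models with $M$ arbitrarily large, $d=O(\log M)$, distinct prevalences, and coherence at most $\varepsilon$, each with sizes $m_i=2^im_0<M$ for $1\le i\le n$, such that the following holds. If $|B^{(i)}|=m_i$ and $\mathcal L(B^{(i)})\le\mathrm{OPT}_{m_i}+\xi$ for all $i$, then at threshold $\tau$:*

1. *for all $i\neq j$, at most $\gamma m_i$ features of $B^{(i)}$ appear in $B^{(j)}$;*
2. *at most $\gamma m_i$ features of $B^{(i)}$ appear among the atoms.*

We prove Theorem 2.1 in Section A and the other two in Section C. The lower bounds use only sizes $d\ll m\ll M$, so the dictionaries are both overcomplete and undersized. They also hold for the nonnegative codes and well-conditioned dictionaries of Peng et al. (2026b), as explained in Section 3.

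These are worst-case results, with three limitations. First, the tolerance $\xi$ is independent of $M$ but small, so dictionaries that accept a larger loss may be stable. Second, the prevalences take essentially two values, and we make no claim about power laws. Third, Theorem 2.2 narrowly excludes the commonly used threshold 0.7, although Theorem 2.3 covers it.

### 2.2. When the Atoms Themselves Suffice

Index the atoms by decreasing prevalence and let $A$ be the matrix with these columns. Prefixes of $A$ are perfectly stable. They are efficient when near-orthogonality is measured spectrally.

**Proposition 2.4** (A spectral condition). *Suppose that, given the support, the coefficients are uncorrelated with mean zero and variance one. Then the first $\min(M,\lceil\|A\|_{\rm op}^2m\rceil)$ atoms have loss at most $\mathrm{OPT}_m$.*

Since $\|A\|_{\rm op}^2\ge M/d$, this improves on the factor 4 only when $M<4d$.

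One can instead keep orthonormality and drop the zero-mean assumption. Nesting without oversizing can then cost a large factor in loss.

**Proposition 2.5** (Nonzero means). *Let the atoms be orthonormal and the coefficients i.i.d. $N(\mu,\sigma^2)$ with $\sigma>0$, independent of the support.*

1. *For every support distribution, the first $m$ atoms have loss at most $(1+\mu^2/\sigma^2)\mathrm{OPT}_m$.*
2. *Let $k\ge2$, $s\in(0,1]$, and $1\le R<1+s\mu^2/\sigma^2$. For some correlated support distribution giving every $k$-set positive probability, no sequence with $|B_m|\le m$ and $\mathcal L(B_m)\le R\cdot\mathrm{OPT}_m$ is $s$-stable at threshold 1.*

For the simulation parameters $\mu=1$, $\sigma=0.25$ of Peng et al. (2026a), the worst-case factor for exact nesting is therefore 17. The example uses the familiar merging of co-occurring atoms, which Peng et al. (2026b) call molecules. Both propositions are proved in Section D.

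## 3. The Construction

Rescale the coefficients so that $\mathbb Ez^2=1$. Fix integers $1\le y_1<\dots<y_n$ with $n>k$, and a large integer $N$. Take a set $V$ of unit vectors, with pairwise inner products at most $\nu$ in absolute value, consisting of

- a set $H$ of $N$ *common atoms*;
- *facets* $G_1,\dots,G_n$ with $|G_j|=y_jN$;
- a *private vector* $u_\omega$ for each $\omega\in G_1\times\dots\times G_n$.

For each $\omega=(g_1,\dots,g_n)$ there is a *rare atom* $a_\omega$, the normalization of

$$\sqrt{1-\rho^2\Gamma}\;u_\omega+\rho\sum_{j=1}^n\alpha_jg_j,\qquad \alpha_j=\sqrt{1-\delta_j},\quad \Gamma=\sum_j\alpha_j^2 .$$

Here $\rho$ is small and $1/2\ge\delta_1>\dots>\delta_n>0$. Each draw is a uniform rare atom with probability $\pi$ and a uniform common atom otherwise.

There are $M=\Theta(N^n)$ atoms, and random sign vectors provide $V$ in dimension $O(\nu^{-2}\log M)$. The coherence tends to zero with $\rho$ and $\nu$. So does the largest inner product between a facet vector and an atom.

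Let $x^{(i)}$ be obtained from $x$ by replacing each rare atom $a_\omega$ by its component $\rho\alpha_ig_i$. This vector is $k$-sparse in $H\cup G_i$, so

$$\mathrm{OPT}_{(y_i+1)N}\le\Lambda_i:=\mathbb E\|x-x^{(i)}\|^2.\tag{1}$$

Given $\eta\in(0,1/4)$, say that a feature $b$ *matches* $v\in V$ if $\|b-v\|\le\eta$ or $\|b+v\|\le\eta$. For small $\nu$, a feature matches at most one vector of $V$.

**Lemma 3.1** (Good dictionaries contain a facet). *Fix $k$, the law, $y_1,\dots,y_n$, $\eta$, and $C$. The parameters $\delta_j,\pi,\rho,\nu$ and a tolerance $\xi>0$ can be chosen, with $\rho$ and $\nu$ as small as desired, so that the following holds for all large $N$. If $|B|\le CN$ and $\mathcal L(B)\le\Lambda_i+\xi$, then for some $j\ge i$, the features of $B$ match at least $(1-\eta)|G_j|$ vectors of $G_j$.*

We give the proof in Section B. A sufficiently small perturbation of the sampling weights makes the prevalences distinct and changes every $\mathcal L(B)$ and $\Lambda_i$ by at most $\xi/4$. The lemma then holds with tolerance $\xi/2$.

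Our lower bounds use optimality only through (1). The dictionary in (1) has coherence at most $\nu$, and its code is nonnegative when the coefficients are. The bounds therefore persist if the optimum is taken over nonnegative codes and dictionaries with a fixed lower restricted isometry constant below 1. With coefficients uniform on $(0,1)$, our models also satisfy the regularity conditions of Peng et al. (2026b). Those conditions alone thus cannot guarantee that a constant fraction of directions is persistent or atomic, even for exact optimizers.

## 4. Conclusion

Replacing orthogonality by arbitrarily small coherence raises the worst-case price of stability from 1 to $c^*(s)$, the price for arbitrary data, at thresholds above $1/\sqrt2$. The cause is that rare atoms can be grouped in several competing ways, and the best grouping depends on the dictionary size. It would be interesting to learn whether the unstable features of real SAEs are replaced in groups in this way.

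## A. Proof of Theorem 2.1

Let $O_m$ be a dictionary of size $m$ with loss at most $\mathrm{OPT}_m+\xi$.

If $s\le1/2$, let $B_m$ consist of $O_m$ and $\lceil sm/(1-s)\rceil$ copies of one fixed vector. Its size is $\lceil m/(1-s)\rceil$, and the copies make up at least a fraction $s$ of it.

If $s>1/2$, set $m_0=1$ and $m_{i+1}=\lceil2sm_i\rceil$, so that $m_i<m_{i+1}\le2m_i$. Let $P_0$ consist of one arbitrary feature. Form $P_{i+1}$ by appending $m_{i+1}-m_i$ features of $O_{m_i}$ to $P_i$, so that $|P_i|=m_i$ for all $i$.

Given $m$, take the least $i$ with $m_i\ge m$, and let $B_m$ be the concatenation of $P_i$ and $O_{m_i}$. Its loss is at most $\mathrm{OPT}_m+\xi$, and its size is

$$2m_i\le2\big(2s(m-1)+1\big)\le4sm.$$

The list $P_{i+1}$ lies in $B_m$ and in all later dictionaries, and it has size $m_{i+1}\ge s|B_m|$. ∎

## B. Proof of Lemma 3.1

Write $z=(z_1,\dots,z_k)$ for the active coefficients. Choose $K\ge1$ so that the event

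$$\mathcal Z=\{1/K\le|z_t|\le K\text{ for all }t\}$$

has probability at least $1/2$.

We will fix the $\delta_j$, then $\pi,\rho,\xi$, and last $\nu$ and $N$. The symbol $o(1)$ denotes a quantity that tends to zero as $\max(\nu,1/N)\to0$, uniformly over $|B|\le CN$, with the earlier parameters fixed. Constants in $O(\cdot)$ do not depend on $\nu$, $N$, or $B$.

A *code subspace* is a span of at most $k$ features of $B$. There are at most $(CN+1)^k$ of them. Let $\ell(x)$ be the squared distance from $x$ to the nearest one, and let $\Pi_F$ denote orthogonal projection onto $F$.

### B.1. A Subspace Sees Few Vectors

If $\dim F\le k$, $\theta>0$, and $\theta^2\ge2k\nu$, then

$$\#\{v\in V:\|\Pi_Fv\|\ge\theta\}\le2k/\theta^2.\tag{2}$$

Indeed, $R$ such vectors have a Gram matrix of norm at most $1+R\nu$, so $R\theta^2\le k(1+R\nu)\le k+R\theta^2/2$.

Say that $F$ *sees* $v$ if $\|\Pi_Fv\|^2\ge\max(2k\nu,N^{-1/(k+2)})$. By (2), $F$ sees at most $R_N=2kN^{1/(k+2)}$ vectors of $V$.

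Let $x'$ and $x''$ be combinations of disjoint sets of $O(1)$ vectors of $V$, with coefficients $O(\|z\|)$. If $F$ sees none of the vectors in $x''$, then

$$\operatorname{dist}(x'+x'',F)^2=\operatorname{dist}(x',F)^2+\|x''\|^2+o(1)\|z\|^2.\tag{3}$$

This follows by expanding the square, since $\|\Pi_Fx''\|=o(1)\|z\|$ and $\langle x',x''\rangle=o(1)\|z\|^2$.

### B.2. Accurate Reconstruction Requires a Matching Feature

Fix a facet $G_j$. A *pattern* is a set $T=\{h_1,\dots,h_{k-1},g\}$ of $k-1$ common atoms, listed in a fixed order, and one vector $g\in G_j$. Put

$$x_T=\sum_{t<k}z_th_t+\rho\alpha_jz_kg.$$

The next lemma passes from points to subspaces to single features, as identifiability proofs do (Hillar and Sommer, 2015; Peng et al., 2026b). A counting argument lets it apply to oversized dictionaries with no conditioning assumption.

**Lemma B.1.** *For every $p>0$ there is $\zeta>0$, depending only on $p,k,K,C,\eta$ and the law, with the following property. For a uniform pattern $T$, the probability that $\mathcal Z$ holds, $g$ is unmatched, and $\ell(x_T)\le\zeta^2\rho^2$ is at most $p+o(1)$.*

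*Proof.* Take $\zeta\le1/(32K)$. Say that a code subspace $F$ *serves* $T$ if $\operatorname{dist}(x_T,F)\le\zeta\rho$ for some $z\in\mathcal Z$.

**Step 1: each subspace serves at most $R_0=(1+16K^2\sqrt k)^k$ patterns.** Suppose that $F$ serves $\lfloor R_0\rfloor+1$ patterns, and choose a witness $x_T$ for each. Define a linear map $\Phi$ with one coordinate for each vector $v$ in these patterns. The coordinate is $\langle\cdot,v\rangle$ if $v\in H$ and $\langle\cdot,v\rangle/\rho$ if $v\in G_j$. For small $\nu$ we have $\|\Phi\|_{\rm op}\le2/\rho$, so each $\Phi x_T$ is within $2\zeta$ of $\Phi(F)$.

The points $\Phi x_T$ have norm at most $2K\sqrt k$. Any two differ by at least $1/(2K)-o(1)$, in a coordinate belonging to just one of the two patterns. Their projections onto $\Phi(F)$ are therefore $1/(4K)$-separated points in a ball of radius $2K\sqrt k$ and dimension at most $k$. Comparing volumes, there are at most $R_0$ of them, a contradiction.

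**Step 2: misaligned subspaces contribute little.** Let $\lambda=\eta/(16k)$. Call $F$ *aligned* with $T$ if every vector of $T$ is within $\lambda$ of $F$. Let $Q(t)$ be the supremum of the probabilities that the coefficient law gives to intervals of length $t$. The law has no point masses, so $Q(t)\to0$ as $t\to0$.

If $F$ is not aligned with $T$, choose a vector of $T$ at distance more than $\lambda$ from $F$, and condition on the other coefficients. The remaining coefficient enters $x_T$ with multiplier at least $\rho/2$. Its values satisfying $\operatorname{dist}(x_T,F)\le\zeta\rho$ thus lie in an interval of length $4\zeta/\lambda$.

For large $N$ there are at least $N^k/(2\,k!)$ patterns. By Step 1, misaligned pairs contribute probability at most

$$2\,k!\,(C+1)^kR_0\,Q(4\zeta/\lambda).$$

Choose $\zeta$ so that this is at most $p$.

**Step 3: few patterns with unmatched $g$ have an aligned subspace.** Let $F$ be aligned with such a pattern $T$. Set $E=\operatorname{span}T$ and $\lambda'=2\sqrt k\lambda<1$. Every unit vector of $E$ is within $\lambda'$ of $F$, and $\dim F\le k=\dim E$. The dimensions are therefore equal. By symmetry of the largest principal angle, each feature $b$ spanning $F$ is within $\lambda'$ of $E$. In particular, $|\langle b,v\rangle|\le\lambda'+o(1)$ for all $v\in V\setminus T$.

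Call a feature *mixed* if $|\langle b,v\rangle|>2\lambda'$ for two different $v\in V$. If a mixed feature is among those spanning $F$, then both of these vectors belong to $T$. Each mixed feature thus accounts for $O(N^{k-2})$ patterns, and together they account for $O(N^{k-1})$.

Otherwise, each feature spanning $F$ is within $\lambda'+2\sqrt k\lambda'+o(1)\le\eta/2$ of the line through some vector of $T$, and so matches that vector. Since $g$ is unmatched, each matches one of $h_1,\dots,h_{k-1}$. For $k=1$ this is impossible, and we are done.

Call a common atom *crowded* if more than $N^{1/(2k)}$ features match it. At most $CN^{1-1/(2k)}$ atoms are crowded, so only an $o(1)$ fraction of patterns contain one. Given uncrowded $h_1,\dots,h_{k-1}$, there are at most $(kN^{1/(2k)})^k=O(\sqrt N)$ choices of $F$. By (2) with $\theta=1/2$, each is aligned for at most $8k$ choices of $g$. This accounts for $O(N^{k-1/2})$ patterns, again an $o(1)$ fraction. ∎

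### B.3. Low Loss Requires a Nearly Complete Facet

**Parameters.** Take $\zeta$ from Lemma B.1 with $p=\eta^n/(8n)$. Choose $\delta_1\in(0,1/2]$ with $2\sqrt{\delta_1}\le\min(\zeta^2,\eta^n/8)$, and set

$$\delta_{j+1}=\big(\delta_j/(2K^2)\big)^2.$$

Write $\pi_1=k\pi(1-\pi)^{k-1}$, and choose $\pi$ so that $k^4n\pi^2\le\pi_1\delta_n/4$. Take any $\rho\in(0,1/n)$ small enough that

$$\rho^2(K^2+2)\le K^{-2},\qquad k\,\mathbb E\Big[z_k^2\,\mathbf 1\big\{|z_t|<\rho|z_k|\text{ for some }t<k\big\}\Big]\le\delta_n/4.\tag{4}$$

This is possible by dominated convergence. Set $\xi=\pi_1\rho^2\delta_n/4$, and suppose that $\mathcal L(B)\le\Lambda_i+\xi$.

**A typical support.** Let $r$ be the number of rare atoms in the support. Then $\Pr(r=1)=\pi_1+o(1)$ and $\Pr(r\ge2)\le k^2\pi^2+o(1)$. Given $r=1$, the support consists of uniform distinct common atoms $h_1,\dots,h_{k-1}$ and an independent uniform rare atom, indexed by $\omega=(g_1,\dots,g_n)$.

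Let $\mathcal G$ be the event that both of the following hold:

- no code subspace sees the private vector of an atom in the support;
- if $r=1$, no code subspace sees more than $k$ of $h_1,\dots,h_{k-1},g_1,\dots,g_n$.

Since $n>k$, a union bound over code subspaces gives

$$\Pr(\mathcal G^c)=O\big(N^kR_N/N^n\big)+O\big(N^k(R_N/N)^{k+1}\big)=o(1).$$

The event $\mathcal G$ is independent of $z$, and all squared errors below are $O(\|z\|^2)$. Its complement therefore contributes $o(1)$ to their expectations.

**Removing the private vectors.** Up to an error of norm $o(1)\|z\|$ from normalization, $x=x^\circ+w$, where $w$ collects the private terms and $x^\circ$ collects the rest. By (3),

$$\mathcal L(B)=\mathbb E\,\ell(x^\circ)+\mathbb E\|w\|^2+o(1),\qquad \Lambda_i=\mathbb E\|x^\circ-x^{(i)}\|^2+\mathbb E\|w\|^2+o(1).$$

Up to $o(1)$, the conditional mean of $\|x^\circ-x^{(i)}\|^2$ is $0$ given $r=0$, is $\rho^2(\Gamma-1+\delta_i)$ given $r=1$, and is at most $k^2n\rho^2$ given $r\ge2$. Since $\ell\ge0$, the choices of $\pi$ and $\xi$ give

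$$\mathbb E[\ell(x^\circ)\mid r=1]\le\rho^2\big(\Gamma-1+\delta_i+\delta_n/2\big)+o(1).$$

From now on, condition on $r=1$, so that

$$x^\circ=\sum_{t<k}z_th_t+\rho z_k\sum_j\alpha_jg_j .$$

Define the excess loss $D=\ell(x^\circ)/\rho^2-(\Gamma-1)z_k^2$. We have shown that $\mathbb ED\le\delta_i+\delta_n/2+o(1)$.

**Which terms are reconstructed.** On $\mathcal G$, let $F$ be a code subspace nearest to $x^\circ$. Choose a set $T$ of exactly $k$ of the vectors in $x^\circ$ that includes all those seen by $F$. Let $x_T$ be the sum of the corresponding terms. By (3),

$$\rho^2D=\operatorname{dist}(x_T,F)^2+\Delta_T+o(1)\|z\|^2,\tag{5}$$

where $\Delta_T$ equals $\sum_{t<k}z_t^2+\rho^2z_k^2$ minus the sum of the squared coefficients in $x_T$. There are two cases.

- (a) If $T=\{h_1,\dots,h_{k-1},g_j\}$, then $\Delta_T=\rho^2\delta_jz_k^2$.
- (b) If $T$ omits some common atoms, then $\Delta_T\ge\sum_{t:\,h_t\notin T}(z_t^2-\rho^2z_k^2)$.

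By the second condition in (4), the negative part of $D$ has mean at most $\delta_n/4+o(1)$. Its positive part therefore has mean at most $2\delta_i$, and Markov's inequality gives

$$\Pr(D>\sqrt{\delta_i})\le2\sqrt{\delta_i}\le\eta^n/8.\tag{6}$$

Now suppose that $\mathcal G$ and $\mathcal Z$ hold and that $D\le\sqrt{\delta_i}$. Case (b) is impossible, since (4) and (5) would give $D\ge2-o(1)$. Case (a) with $j<i$ is also impossible, since it would give

$$D\ge\delta_{i-1}/K^2-o(1)=2\sqrt{\delta_i}-o(1).$$

So case (a) holds with some $j\ge i$. By (5), $\ell(x_T)\le2\sqrt{\delta_i}\,\rho^2\le\zeta^2\rho^2$.

**Finishing the proof.** Suppose that more than an $\eta$ fraction of $G_j$ is unmatched for every $j\ge i$. By independence, with probability at least $\eta^n/2$, the event $\mathcal Z$ holds and all of $g_i,\dots,g_n$ are unmatched. When this happens, either $\mathcal G$ fails, or $D>\sqrt{\delta_i}$, or the event of Lemma B.1 occurs for one of the $n$ facets. Using (6),

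$$\eta^n/2\le o(1)+\eta^n/8+n\cdot\eta^n/(8n).$$

This is false for every sufficiently small fixed $\nu$ and all large $N$. ∎

## C. Proofs of Theorems 2.2 and 2.3

We first extend the online bidding lower bound. The case $s=1$ corresponds to Lemma 3 in the arXiv version of Chrobak et al. (2008). We adapt its proof, which they credit to Yossi Azar.

**Lemma C.1** (Bidding with partial retention). *Let $s\in(0,1]$, $0<c<c^*(s)$, and $\phi=(1-s)c$. There is $t^*$ such that no positive increasing sequence $\beta_0,\dots,\beta_{t^*}$ satisfies*

$$\beta_t+\sum_{l=1}^{t-1}(\beta_l-\phi\beta_{l-1})\le c\beta_{t-1}\qquad\text{for all }1\le t\le t^*.\tag{7}$$

*Proof.* Since $c<c^*(s)$, we have $q^2-cq+sc>0$ for all $q\ge1$. Taking $q=1$ shows that $\phi<1$. Also

$$\theta:=\min_{q\ge1}(q-c+sc/q)>0.$$

Put $W_t=\sum_{l=0}^t\beta_l-\beta_0/(1-\phi)$. For $t\ge2$, inequality (7) rearranges to

$$W_t\le cW_{t-1}-scW_{t-2}.$$

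The sequence $W_t$ is increasing, and it is positive for $t\ge t_0:=\lceil1/(1-\phi)\rceil$. For $t\ge t_0+2$, the ratios $q_t=W_t/W_{t-1}$ therefore satisfy

$$1\le q_t\le c-sc/q_{t-1}\le\min(c,\;q_{t-1}-\theta).$$

This cannot continue through $t^*=t_0+2+\lceil c/\theta\rceil$. ∎

**Proof of Theorem 2.2.** Choose $c'\in(c,c^*(s))$, and take $t^*$ from Lemma C.1 for $c'$. Choose $\eta\in(0,1/4)$ with $\tau-\eta>1/\sqrt2$ and $c<(1-\eta)c'$. Then choose an integer $Y>k$ such that

$$c(y+2)+1\le(1-\eta)c'y\qquad\text{for all }y\ge Y.$$

Apply Lemma 3.1 with $y_1,\dots,y_n$ equal to the integers $Y+1,\dots,4^{t^*}Y$ and with $C=4^{t^*+1}Y$. Take $\rho$ and $\nu$ small enough that the coherence is at most $\varepsilon$ and $1+\nu<2(\tau-\eta)^2$.

Say that a feature *covers* $v\in V$ if their inner product is at least $\tau-\eta$ in absolute value. The squared inner products of a unit vector with two vectors of $V$ sum to at most $1+\nu$. Hence each feature covers at most one vector.

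Suppose that $(B_m)$ is $(c,\xi)$-efficient and $s$-stable. Set $\beta_0=Y$. For $1\le t\le t^*$, given an integer $\beta_{t-1}\in[Y,4^{t-1}Y]$, let $D_t=B_{(\beta_{t-1}+2)N}$. Then

$$|D_t|\le(1-\eta)c'\beta_{t-1}N\le CN.\tag{8}$$

Apply (1) and Lemma 3.1 with $y_i=\beta_{t-1}+1$. The dictionary $D_t$ matches at least a $1-\eta$ fraction of some facet of size $\beta_tN$, where $\beta_t>\beta_{t-1}$. By (8), $\beta_t\le4\beta_{t-1}$, so the recursion continues.

Fix $l<t$. At most $(1-s)|D_l|$ features of $D_l$ fail to appear in $D_t$. If a feature matches $g$ and appears in $D_t$, then some feature of $D_t$ covers $g$. So $D_t$ covers at least

$$(1-\eta)N\big(\beta_l-(1-s)c'\beta_{l-1}\big)$$

vectors of the facet of size $\beta_lN$. It also covers at least $(1-\eta)N\beta_t$ vectors of its own facet.

These facets are distinct, and each feature covers at most one vector. Summing these counts and comparing with (8) gives (7) with $c'$ in place of $c$. This contradicts Lemma C.1. ∎

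**Proof of Theorem 2.3.** We may assume $n>k$. For a large integer $Y$, apply Lemma 3.1 with $y_i=2^iY-1$, $\eta=1/Y$, and $C=2^nY$, taking $\rho$ and $\nu$ sufficiently small. Set $m_i=2^iYN$.

By (1), $B^{(i)}$ matches a $1-\eta$ fraction of some $G_j$ with $j\ge i$. It is too small to do so for $j>i$. Hence at least $(1-2\eta)m_i$ of its features match distinct vectors of $G_i$. Call these features *regular*.

Regular features of different dictionaries have inner product at most $2\eta+\nu<\tau$ in absolute value. Likewise, no regular feature appears among the atoms. This gives the second claim once $2\eta\le\gamma$.

Now let $b'$ be an irregular feature of $B^{(j)}$. If $|\langle b,b'\rangle|\ge\tau$ and $b$ matches $g$, then $|\langle g,b'\rangle|\ge\tau/2$. By (2), there are at most $8k/\tau^2$ such $g$. The number of features of $B^{(i)}$ appearing in $B^{(j)}$ is thus at most

$$2\eta m_i+2\eta m_j\cdot\frac{8k}{\tau^2}\le2\eta\Big(1+\frac{2^{n+3}k}{\tau^2}\Big)m_i,$$

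which is at most $\gamma m_i$ for large $Y$. ∎

## D. Proofs of Propositions 2.4 and 2.5

**Proof of Proposition 2.4.** Let $|B|\le m$, let $U=\operatorname{span}B$, and put $m'=\min(M,\lceil\|A\|_{\rm op}^2m\rceil)$. The numbers $\|\Pi_Ua_j\|^2$ lie in $[0,1]$ and sum to at most $m'$. Therefore

$$\mathcal L(B)\ge\sum_jp_j\big(1-\|\Pi_Ua_j\|^2\big)\ge\sum_{j>m'}p_j.$$

The first $m'$ atoms, used with their true coefficients, achieve the right-hand side. ∎

**Proof of Proposition 2.5.** Work in the basis of atoms. Since $\mathbb E xx^\top\succeq\sigma^2\operatorname{diag}(p)$, we have $\mathrm{OPT}_m\ge\sigma^2\sum_{j>m}p_j$. The first $m$ atoms have loss $(\sigma^2+\mu^2)\sum_{j>m}p_j$. This proves the first claim.

For the second, split $M=kN$ atoms into $N\ge2$ blocks of size $k$. Let the support be a uniform block with probability $1-\theta$ and a uniform $k$-set otherwise. The normalized block indicators show that $\mathrm{OPT}_N\le(k-1)\sigma^2+O(\theta)$.

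Suppose that a sequence as in the statement exists. Since $\mathrm{OPT}_M=0$, the dictionary $B_M$ has zero loss and is a basis. We identify it by the argument of Peng et al. (2026a, Section B). Each coordinate $k$-subspace is covered, up to measure zero, by finitely many code subspaces, so it equals one of them. By counting, every $k$ features of $B_M$ span a coordinate subspace. Intersecting these subspaces, and using $M>k$, shows that each feature is an atom up to sign.

By stability, at most $(1-s)N$ features of $B_N$ are not atoms up to sign. So $B_N$ lies in a subspace $U$ of dimension at most $N$ that contains $t\ge sN$ atoms. After deleting those $t$ coordinates, the block indicators are orthogonal, have squared norms at most $k$, and have total squared norm $kN-t$. The remaining dimensions of $U$, at most $N-t$ in number, capture at most $k(N-t)$ of this total. Hence

$$\frac{\mathcal L(B_N)}{1-\theta}\ge\frac{\sigma^2(kN-N)+\mu^2(k-1)t}{N}\ge(k-1)(\sigma^2+s\mu^2).$$

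For small $\theta>0$, this gives $\mathcal L(B_N)>R\cdot\mathrm{OPT}_N$, a contradiction. ∎
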